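# The Exact Minimax Risk of 1-Bit Matrix Completion over the Nuclear-Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term, constant included, of the minimax error in 1-bit matrix completion. The unknown $d\times d$ matrix satisfies $\|M\|_\infty\le\alpha$ and $\|M\|_*\le\alpha\sqrt r\,d$, and about $n$ of its entries each produce one random bit. Davenport, Plan, van den Berg and Wootters showed that the mean squared error has order $\sqrt{rd/n}$, with upper and lower constants that differ exponentially in $\alpha$. For the logistic model and every fixed $\alpha$, we prove that the minimax risk is at most
$$\big(\sqrt{32/27}+o(1)\big)\,\alpha\sqrt{\beta_\alpha rd/n},\qquad \beta_\alpha=4\cosh^2(\alpha/2),$$
whenever $n/(rd)\to\infty$. For $n\gg rd\log^2d$ we prove a lower bound that agrees with this up to the factor $1-r^{-1/2}$, so the formula is exact as $r\to\infty$. No incoherence is assumed. The same results hold for every smooth increasing link with values in $[1/4,3/4]$, but we exhibit a smooth link for which the formula is false. The upper bound is information-theoretic and does not come with an efficient algorithm.

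## 1 Introduction

In 1-bit matrix completion, a few entries of an approximately low-rank matrix are probed, and each probe returns a yes or a no with a probability that depends on the entry. Davenport, Plan, van den Berg and Wootters [7] proved that the matrix can be estimated from such data, and found how the error scales with the dimension and the sample size. Here we take up the next question: *how large, exactly, is the smallest achievable error?*

For the logistic model, the answer depends on the link only through its least Fisher information, and the remaining numerical constant is $\sqrt{32/27}=1.0886\ldots$

### 1.1 1-bit matrix completion

Theorem 1 of [7] bounds the mean squared error of a constrained maximum likelihood estimate by
$$C\alpha L_\alpha\beta_\alpha\sqrt{rd/n}$$
with high probability when $n\ge4d\log d$. Here $\beta_\alpha$ is the largest inverse Fisher information of one bit, and $L_\alpha$ is a Lipschitz constant of the log-likelihood. The lower bound of [7] has order $\alpha\sqrt{\beta_{3\alpha/4}\,rd/n}$. In the logistic model, the link-dependent factors in these two bounds grow like $e^\alpha$ and $e^{3\alpha/8}$.

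Cai and Zhou [5] proved analogous bounds over the smaller max-norm ball, allowing non-uniform sampling. Faster rates for matrices of exactly low rank appear in [1, 4, 10], and Lee et al. [11] improved the dependence on the link in that setting. These results hold up to unspecified constants or logarithms. We know of no published result that identifies the leading constant over the class studied in [7].

### 1.2 Spiked matrix models

The constant can be guessed from Gaussian denoising. Suppose a rank-one matrix with singular value $x$ is added to a square matrix of i.i.d. $N(0,1/d)$ entries. By work of Benaych-Georges and Nadakuditi [3] and Gavish and Donoho [9], the best singular value shrinker has limiting squared error $x^2$ for $x\le1$ and $2-x^{-2}$ for $x>1$. The error per unit of nuclear norm peaks at $x^2=3/2$, where it equals $\sqrt{32/27}$. Gavish and Donoho [8] compared shrinkage rules over nuclear-norm balls in this way, at fixed rank.

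Bayes risks for particular spiked priors are also known, at rank one [13] and at growing rank [2, 16]. The principle that a weakly informative channel acts through its Fisher information is developed in [12]. These works suggest our lower bound. Our main contribution is the upper bound, which must hold for every matrix in the ball.

### 1.3 Challenges

A Gaussian approximation is reasonable when every entry can be estimated with small error. The nuclear-norm ball does not guarantee this. It contains matrices with a few *heavy* rows whose entries cannot be estimated consistently, and whose total error has the same order as that of the whole matrix. On these rows the nonlinearity of the link persists in the limit. Theorem 3 shows that it can change the answer.

Nor can the heavy rows be treated separately, since the nuclear norms of two blocks may add up to more than that of the matrix. We show instead that the two errors offset each other. If the heavy rows are expensive to estimate, then their bits carry information about the column factors, and this information lowers the error elsewhere.

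### 1.4 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms. A position in a matrix is written $e=(i,j)$. Functions act on symmetric matrices through their eigenvalues. Limits are taken as $d\to\infty$, with the link and $\alpha$ fixed and with $r\ge1$ and $n\le d^2$ depending on $d$. Throughout,
$$c=\sqrt{32/27}.$$

### 1.5 Organization of the paper

Section 2 describes the model. Section 3 states the upper bound and two results that limit how far it can be improved. Section 4 lists open questions. All proofs are in the appendix.

## 2 The 1-bit matrix completion problem

### 2.1 Observation model

Let $f:[-\alpha,\alpha]\to(0,1)$ be twice continuously differentiable with $f'>0$. Each position belongs to the sample $\Omega$ independently with probability $p=n/d^2$. For $e\in\Omega$ we observe independent bits $y_e\in\{0,1\}$ with
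$$\mathbb P(y_e=1)=f(M_e).$$
Put
$$\nu(x)=f(x)(1-f(x)),\qquad \beta(x)=\frac{\nu(x)}{f'(x)^2},\qquad \beta_\alpha=\max_{|x|\le\alpha}\beta(x).$$

**Example 1 (Logistic noise).** For $f(x)=e^x/(1+e^x)$ we have $\beta(x)=1/\nu(x)=4\cosh^2(x/2)$.

**Example 2 (Gaussian and uniform noise).** The probit link $\Phi(x/\sigma)$ has values in $[1/4,3/4]$ when $\alpha\le0.67\sigma$. So does the link $(1+x/\sigma)/2$ when $\alpha\le\sigma/2$. For the latter, $\beta(x)=\sigma^2-x^2$.

### 2.2 Approximately low-rank matrices

We use the class from [7],
$$K=\{M\in\mathbb R^{d\times d}:\ \|M\|_*\le\alpha\sqrt r\,d,\ \|M\|_\infty\le\alpha\}.$$
It contains every matrix of rank at most $r$ with entries in $[-\alpha,\alpha]$. The minimax risk and its natural scale are
$$\mathcal R=\inf_{\widehat M}\sup_{M\in K}\frac1{d^2}\,\mathbb E\|\widehat M-M\|_F^2,\qquad \varepsilon^2=\alpha\sqrt{\frac{\beta_\alpha rd}{n}}.$$

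## 3 Main results

### 3.1 Recovery of the matrix

**Theorem 1.** *Suppose that either*

1. *$f$ is the logistic link and $\alpha>0$ is arbitrary, or*
2. *$1/4\le f\le3/4$ on $[-\alpha,\alpha]$.*

*If $n/(rd)\to\infty$, then*
$$\mathcal R\le\Big(\sqrt{\tfrac{32}{27}}+o(1)\Big)\,\alpha\sqrt{\frac{\beta_\alpha rd}{n}}.$$

**Remark 1 (Comparison with [7]).** The class, the sampling model and the loss are those of [7, Theorem 1]. The factor $CL_\alpha\beta_\alpha$ becomes $c\sqrt{\beta_\alpha}$, and the logarithm disappears from the sample size requirement. On the other hand, our statement is asymptotic, bounds the expected error, and concerns square matrices. Our estimator comes from the minimax theorem, whereas that of [7] solves a convex program for the standard links.

### 3.2 Room for improvement?

The constant in Theorem 1 cannot be lowered.

**Theorem 2.** *Let $f$ be any link as in Section 2.1, and suppose that $n/(rd\log^2d)\to\infty$. For every fixed $x_0\in(-\alpha,\alpha)$,*
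$$\mathcal R\ge(c-o(1))\,(\alpha\sqrt r-|x_0|)\sqrt{\frac{\beta(x_0)\,d}{n}}.$$
*In particular, $\mathcal R\ge(c-o(1))(1-r^{-1/2})\,\varepsilon^2$.*

Thus if $r\to\infty$, however slowly, and $n\gg rd\log^2d$, the logistic model has
$$\mathcal R=(1+o(1))\sqrt{\frac{128}{27}}\;\alpha\cosh(\alpha/2)\sqrt{\frac{rd}{n}}.$$
For the uniform noise of Example 2 we may take $x_0=0$, and the two theorems then match for every $r\ge1$.

Some hypothesis on the link is also necessary.

**Theorem 3.** *Let $f(x)=(1+\sin x)/2$, $\alpha<\pi/2$, $n=d^2$ and $r=o(d)$. Then $\mathcal R\ge(\alpha-o(1))\,\varepsilon^2$. Hence the conclusion of Theorem 1 fails for this link when $c<\alpha<\pi/2$.*

## 4 Discussion

Over the nuclear-norm ball, the minimax risk reflects a competition between small errors spread over the matrix and large errors confined to a few rows and columns. For the logistic link the first kind determines the constant at every signal strength. Theorem 3 shows that the second kind can dominate for other links.

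We have not determined the constant for the probit link with large $\alpha$, or for rectangular matrices. For bounded $r$, a factor $1-r^{-1/2}$ separates our logistic bounds. It also remains open whether a polynomial-time estimator attains the constant.

## Appendix A. Proofs of the main results

We use three standard identities.

**(I1)** By Bayes' rule, if $G$ is a function of the signal, then
$$\mathbb E[G\mid y_e=1]-\mathbb E[G\mid y_e=0]=\frac{\operatorname{Cov}(f(M_e),G)}{\bar f(1-\bar f)},\qquad \bar f=\mathbb Ef(M_e).$$
The same holds conditionally on the other observations.

**(I2)** If a random subset $S$ of a finite set contains each element independently with probability $t$, then $\frac{\partial}{\partial t}\mathbb Eg(S)=\sum_x\mathbb E[g(S\cup\{x\})-g(S\setminus\{x\})]$.

**(I3)** Suppose that, along with other data, a bounded or Gaussian random vector $w$ is observed as $\sqrt\lambda\,w+G$, where $G\sim N(0,I/d)$ is independent of everything else. Then the posterior covariance $\Sigma$ of $w$ satisfies $\frac{\partial}{\partial\lambda}\mathbb E\operatorname{tr}\Sigma=-d\,\mathbb E\|\Sigma\|_F^2$; see [15].

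### A.1 Proof of Theorem 1

We first isolate the property of the link that the proof needs. Let $m$ have law $\mu$ on $[-\alpha,\alpha]$, put $x_\mu=f^{-1}(\mathbb E_\mu f(m))$, and define
$$\mathsf L(\mu)=\mathbb E_\mu(m-x_\mu)^2,\qquad \mathsf A(\mu)=\frac{\mathbb E_\mu\sqrt{\nu(m)}\;\operatorname{Cov}_\mu(f(m),m)}{\nu(x_\mu)},$$
$$\mathsf B(\mu)=\min_{|x|\le\alpha}\mathbb E_\mu\frac{(f(m)-f(x))(m-x)}{\sqrt{\nu(x)}}.$$

**Lemma 1.** *For every $\mu$,*
$$\mathsf L(\mu)\le\sqrt{\beta_\alpha}\,\big(a\mathsf A(\mu)+b\mathsf B(\mu)\big),$$
*with $(a,b)=(\frac35,\frac{12}{25})$ in case 1 of Theorem 1, and $(a,b)=(\frac43,0)$ in case 2.*

We state the remaining lemmas and deduce the theorem before proving any of them.

The data take finitely many values, and estimators may be restricted to $[-\alpha,\alpha]^{d\times d}$. The risk is continuous and convex in the estimator. By the minimax theorem, $\mathcal R$ is therefore the supremum of the Bayes risks of finitely supported priors on $K$. From now on $M$ is drawn from such a prior, and all bounds are uniform in the prior.

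Fix $\eta\in(0,1/100)$ and set
$$\gamma=\eta^{10},\quad p'=(1-\eta^{1/4})p,\quad \theta=\sqrt{\beta_\alpha d/p'},\quad X=M/\theta,\quad \kappa=\alpha\sqrt r\,d/\theta,\quad k=\lceil\kappa/\gamma\rceil.$$
Then
$$\|X\|_*\le\kappa,\qquad \kappa\to\infty,\qquad \kappa=o(d),\qquad \theta^2\kappa/d^2=\varepsilon^2\sqrt{p/p'}\to0.$$
Constants $C$ depend only on $f$ and $\alpha$. Constants $C_\eta$ and $o(\cdot)$ terms may also depend on $\eta$. The letter $\delta$ stands for an error term of the form $C\eta\kappa+o(\kappa)$, which may change from line to line.

**Lemma 2.** *For large $d$, every $X$ with $\|X\|_*\le\kappa$ has a set of heavy rows, a set of heavy columns, and a decomposition*
$$X=X_0+U\Theta V^T+F_1R_2^TV^T+UR_1F_2^T+B,\qquad \Theta=R_1R_2^T,\tag{1}$$
*with the following properties.*

1. *The matrices $F_1,F_2\in\mathbb R^{d\times k}$ vanish outside the heavy row indices and heavy column indices, respectively. The matrices $U,V$ vanish on those indices. Each of $U,V$ has at most $k$ columns, which are orthonormal, and has rows of squared norm at most $C_\eta\kappa/d$.*
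2. *For $i=1,2$, we have $\|F_i\|_F^2+\|R_i\|_F^2\le\kappa$ and $\gamma^3I\preceq R_iR_i^T\preceq\eta^{-1}I$. Also $\|B\|_F^2\le C\gamma\kappa$.*
3. *The list $J_0$ consisting of the heavy sets and $X_0,F_1,F_2,R_1,R_2$ takes at most $\exp(C\sqrt\eta\,\kappa d)$ values.*

Call a position *light* if neither its row nor its column is heavy. Note that $\|\Theta\|_F^2\le\kappa/\eta$.

**An auxiliary experiment.** Take parameters $t\in[p',p]$, $\pi\in[1-\gamma,1]$ and $\lambda\in[\eta,2\eta]$. Realize the sample as $\Omega=\{e:\tau_e\le p\}$, where the times $\tau_e$ are independent and uniform on $[0,1]$, and put $\omega_e=\mathbf 1\{\tau_e\le t\}$. Keep each row and each column independently with probability $\pi$. A position is *kept* if both its row and its column are.

Let $\mathcal D$ consist of the kept sets, the times, and the bits at kept positions with $\omega_e=1$. A statistician can generate $\mathcal D$ from the data. For the analysis only, introduce the side information
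$$J=(J_0,Z_1,Z_2),\qquad Z_1=\sqrt\lambda\,UR_1+G_1,\qquad Z_2=\sqrt\lambda\,VR_2+G_2,$$
where $G_1,G_2$ have independent $N(0,1/d)$ entries. Let $\mathcal F=(\mathcal D,J)$.

We write $\mathcal D^e,\mathcal F^e$ when the time and bit at $e$ are omitted, and $\mathcal F^{(l)}$ when those in a row or column $l$ are omitted. A bar denotes expectation given $\mathcal F$, and an added superscript $(l)$ means that $\mathcal F^{(l)}$ is used instead. Let $\mu_e$ be the law of $M_e$ given $\mathcal F^e$, and let $\Sigma$ be the covariance of the vector $(U,V)$ given $\mathcal F$.

We claim that $(t,\pi,\lambda)$ can be chosen so that
$$\mathbb E\sum_{e\text{ kept}}\big(\mathbb E[f(M_e)\mid\mathcal F^e]-\mathbb E[f(M_e)\mid\mathcal D^e]\big)^2\le C\eta^{1/4}\theta^2\kappa,\tag{2}$$
$$\sum_l\mathbb E\big(\|\bar U-\bar U^{(l)}\|_F^2+\|\bar V-\bar V^{(l)}\|_F^2\big)\le C_\eta\kappa,\tag{3}$$
$$\mathbb E\|\Sigma\|_F^2\le C_\eta\kappa/d.\tag{4}$$
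By Markov's inequality, it suffices to prove each bound on average over one parameter, with the other two fixed.

For (2), Lemma 2 and the capacity bound for the Gaussian channel give the mutual information bound
$$I(J;\mathcal D)\le I(J;M)\le C\sqrt\eta\,\kappa d+\lambda\kappa d.$$
By (I2), $\partial_tI(J;\mathcal D)$ is the expected sum, over kept $e$, of the conditional information between $J$ and $y_e$ given $\mathcal D^e$. By Pinsker's inequality this dominates the left side of (2). Average over $t$, whose range has length $\eta^{1/4}p$.

For (3), (I2) and the orthogonality of martingale increments show that the left side equals $\pi\,\partial_\pi\mathbb E(\|\bar U\|_F^2+\|\bar V\|_F^2)$. Its integral over $\pi$ is at most $2k$.

For (4), integrate (I3) for $w=(UR_1,VR_2)$, and use that $R_1,R_2$ have right inverses of norm at most $\gamma^{-3/2}$. This proves the claim, and we fix such parameters.

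**The two error bounds.** Define
$$Q_1=\bar U^T\bar U,\qquad Q_2=\bar V^T\bar V,\qquad S_i=I-Q_i,$$
so that $0\preceq Q_i\preceq I$. We use $q$ as a variable in $[0,1]$, and abbreviate $s=1-q$ and $w=(3q-1)/2$. For a function $\phi$ of $q$, put
$$[\phi]_i=\mathbb E\operatorname{tr}\big(R_i^T\phi(Q_i)R_i\big),\qquad \mathcal N_2(\phi)=[qs\phi^2]_2-\mathbb E\big\|Q_1^{1/2}\Theta S_2\,\phi(Q_2)R_2\big\|_F^2.$$
Define $\mathcal N_1$ by exchanging rows and columns. Both are quadratic forms in $\phi$. Finally, let
$$\mathcal S_i=\frac{16}9\,\mathcal N_i(1)+\frac8{27}\Big[\frac{1+6q}{1+3q}\,w^2\Big]_i.$$

Let $\mathcal L_0,\mathcal L_1,\mathcal L_2$ be the values of $\theta^{-2}\,\mathbb E\sum_e\mathsf L(\mu_e)$ when the sum runs over kept positions that are light, in a heavy row, and in a heavy column, respectively.

**Lemma 3.** $\ 2c\,\mathcal L_0\le c^2\,\mathbb E(\|R_1\|_F^2+\|R_2\|_F^2)-\mathcal S_1-\mathcal S_2+\delta.$

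**Lemma 4.** $\ 2c\,\mathcal L_1\le c^2\,\mathbb E\|F_1\|_F^2+\mathcal S_2+\delta\ $ *and* $\ 2c\,\mathcal L_2\le c^2\,\mathbb E\|F_2\|_F^2+\mathcal S_1+\delta.$

When we add these bounds the terms $\mathcal S_i$ cancel, and Lemma 2 gives
$$\mathcal L_0+\mathcal L_1+\mathcal L_2\le c\kappa+\delta.$$

For kept $e$, set $\widehat M_e=f^{-1}(\mathbb E[f(M_e)\mid\mathcal D^e])$. This estimate does not use $J$. Since $f^{-1}$ is Lipschitz, (2) and the triangle inequality yield
$$\mathbb E\sum_{e\text{ kept}}(\widehat M_e-M_e)^2\le\big(c+C\eta^{1/8}+o(1)\big)\theta^2\kappa.$$
To estimate an arbitrary entry, apply the same rule with its row and column forced to be kept. The total risk is then $\pi^{-2}$ times the left side. Randomization cannot beat the Bayes risk, so dividing by $d^2$ and letting $\eta\to0$ proves Theorem 1. ∎

**Remark 2 (Relationship to existing theory).** Bounding prediction error by mutual information, as in (2), is classical; see [18]. Revealing a little side information to decorrelate a posterior, as in (4), follows Montanari [14]. Lemma 5 below is a cavity computation [17], and it plays the role of the fixed-point equations in [13]. Here it is an inequality valid for an arbitrary prior, and its slack pays for the heavy rows.

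### A.2 Proofs of the lemmas

#### A.2.1 Proof of Lemma 1

In case 2, let $f'_{\min}=\min f'$. Then
$$\operatorname{Cov}_\mu(f(m),m)=\mathbb E_\mu(f(m)-f(x_\mu))(m-x_\mu)\ge f'_{\min}\,\mathsf L(\mu).\tag{5}$$
Also $3/16\le\nu\le1/4$ and $\sqrt{\beta_\alpha}\ge\sqrt{3/16}/f'_{\min}$. Hence $\sqrt{\beta_\alpha}\,\mathsf A\ge\frac34\mathsf L$.

In case 1, we use the identities
$$\sqrt{\nu(m)}\,e^{m/2}=f(m),\qquad \sqrt{\nu(m)}\,e^{-m/2}=1-f(m),\qquad f(m)-f(x)=2\sqrt{\nu(m)\nu(x)}\,\sinh\frac{m-x}2.$$
Let $A=\mathbb E_\mu\sqrt{\nu(m)}$, let $\mathbb E'$ denote expectation under the probability measure $A^{-1}\sqrt\nu\,d\mu$, and put $u=(m-x_\mu)/2$. The first two identities give $\mathbb E'e^{u}=\mathbb E'e^{-u}=\sqrt{\nu(x_\mu)}/A$. Write this number as $\cosh z$ with $z\ge0$.

As functions of $\cosh u$, the quantity $u^2$ is concave, while $u\sinh u$ is convex and increasing. Indeed, their derivatives are $2u/\sinh u$ and $1+u\coth u$. Moreover, $\beta_\alpha\nu\ge1$, and $\mathbb E'\cosh(u+\zeta)=\cosh z\cosh\zeta\ge\cosh z$ for every real $\zeta$. Jensen's inequality now gives
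$$\mathsf L\le4\sqrt{\beta_\alpha}\,A\,\mathbb E'u^2\le4\sqrt{\beta_\alpha}\,Az^2,$$
$$\mathsf A=\frac{4A\,\mathbb E'[u\sinh u]}{\cosh z}\ge4Az\tanh z,\qquad \mathsf B\ge4Az\sinh z.$$
It remains to check that $z\le a\tanh z+b\sinh z$. We have
$$a\sinh z+\tfrac b2\sinh2z-z\cosh z=\sum_{j\ge0}\frac{a+4^jb-2j-1}{(2j+1)!}\,z^{2j+1}.$$
The first three coefficients are $0.08$, $-0.08$ and $3.28/120>0.02$, and the others are positive. The sum is therefore at least $0.08\,z(1-z^2/2)^2\ge0$. ∎

#### A.2.2 Proof of Lemma 2

Split the singular values of $X$ at $\gamma$ and $1/\eta$. Those below $\gamma$ contribute at most $\gamma\kappa$ to the squared Frobenius norm, and we put them in $B$.

For $j\ge0$, the part with singular values in $(4^j/\eta,4^{j+1}/\eta]$ has rank at most $4^{-j}\eta\kappa$ and Frobenius norm at most $2^{j+1}\sqrt{\kappa/\eta}$. For $0<\xi<1$, the matrices of rank at most $m$ in the Frobenius unit ball have a $\xi$-net of size $(C/\xi)^{Cdm}$; this follows from [6, Lemma 3.1]. Approximate the $j$th part to within $2^{-j}\sqrt{\gamma\kappa}$. Put the approximations in $X_0$ and the errors in $B$. The logarithm of the number of choices is at most
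$$C\eta\kappa d\sum_j4^{-j}\log\frac{C4^j}{\gamma}\le C\sqrt\eta\,\kappa d.$$

The middle part equals $Y_1Y_2^T$, where $Y_i\in\mathbb R^{d\times k}$, $\|Y_i\|_F^2\le\kappa$ and $\|Y_i\|^2\le1/\eta$. Call a row of $Y_1$ heavy if its squared norm exceeds $\gamma^{-2}\kappa/d$. There are at most $\gamma^2d$ such rows. Let $F_1$ be the restriction of $Y_1$ to them.

Discard the singular values of $Y_1-F_1$ that are below $\gamma^{3/2}$, and write the remainder as $UR_1$, with $U$ its matrix of left singular vectors. The rows of $U$ have squared norm at most $\gamma^{-5}\kappa/d$, and
$$\|F_1\|_F^2+\|R_1\|_F^2\le\kappa,\qquad F_1^TF_1+R_1^TR_1\preceq\eta^{-1}I,\qquad R_1R_1^T\succeq\gamma^3I.$$
For each heavy set and each size of $R_1$, take a maximal $\gamma\sqrt\kappa$-separated set, in Frobenius norm, of pairs satisfying these constraints. It has at most $(3/\gamma)^{k(\gamma^2d+k)}$ elements. Replace $(F_1,R_1)$ by a nearest element, and treat $Y_2$ in the same way.

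Each factor has moved by at most $C\gamma\sqrt\kappa$ in Frobenius norm and still has operator norm at most $\eta^{-1/2}$. The product has thus moved by at most $C\sqrt{\gamma\kappa}$. Add this change to $B$, and add $F_1F_2^T$ to $X_0$. The heavy sets and sizes contribute only $O(d)=o(\kappa d)$ to the logarithm of the count. ∎

#### A.2.3 The information in one column

Lemmas 3 and 4 both rest on Lemma 5 below. We begin with three preparations.

*Overlaps.* If $A\in\mathbb R^{d\times k'}$ is $\mathcal F$-measurable and $k'\le k$, then
$$\mathbb E\big[\|A^T(V-\bar V)\|_F^2\mid\mathcal F\big]\le\|AA^T\otimes I\|_F\,\|\Sigma\|_F\le k\|A\|^2\|\Sigma\|_F,$$
and likewise for $U$. Since $\mathbb E\|Z_2\|^4\le C$, (4) gives
$$\mathbb E\|\bar U^TU-Q_1\|_F^2+\mathbb E\|\bar V^TV-Q_2\|_F^2+\mathbb E\|Z_2^T(V-\bar V)\|_F^2=o(\kappa).\tag{6}$$

*Removing superscripts.* By (3), the average over columns $j$ of $\mathbb E\|\bar U-\bar U^{(j)}\|^2$ tends to zero, and the same holds for $\bar V$. By polynomial approximation, it also holds for $\phi(Q_i)$, for each fixed continuous $\phi$. Hence
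$$\frac1d\sum_j\mathbb E\|A-A^{(j)}\|^2=o(1)\tag{7}$$
whenever $A$ is a fixed product of such matrices and of matrices of norm at most $C_\eta$ that depend only on $M$. The rows $v_j$ of $V$ and $\bar v_j$ of $\bar V$, viewed as column vectors, have squared norm at most $C_\eta\kappa/d$. So in a sum such as $\sum_j\mathbb E\,\bar v_j^TA^{(j)}v_j$, removing the superscripts costs $o(\kappa)$.

*Linearization.* Let $P$ be the matrix $\theta(X_0+Z_1Z_2^T/\lambda)$ with its entries clipped to $[-\alpha,\alpha]$. Given $M$, every entry of $Z_1Z_2^T/\lambda-U\Theta V^T$ has $L^4$ norm at most $C_\eta\sqrt\kappa/d$. Together with $|P_e-M_e|\le2\alpha$, this gives
$$\mathbb E\sum_{e\text{ light}}(P_e-M_e)^4\le C_\eta\varepsilon^4d^2+C\theta^2\,\mathbb E\|B\|_F^2\le\theta^2\big(C\gamma\kappa+o(\kappa)\big).\tag{8}$$
At kept light positions put
$$T_e=\frac1\theta\Big(P_e+\frac{\omega_e(y_e-f(P_e))}{t\,f'(P_e)}\Big)-(X_0)_e,$$
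and put $T_e=0$ elsewhere. Let $W$ be $T$ minus its mean given $M$, $J$ and the kept sets. Under this conditioning the entries of $W$ are independent and centered, and at kept light positions
$$\operatorname{Var}W_e\le\frac{1+C|P_e-M_e|}d.\tag{9}$$
Moreover,
$$T=U\Theta V^T+W+B',\qquad \mathbb E\|B'\|_F^2\le C\gamma\kappa/\eta+o(\kappa).\tag{10}$$
To see this, note that $B'_e=B_e+O((P_e-M_e)^2/\theta)$ at kept light positions, so (8) applies. The positions that are not kept contribute at most $2\gamma\,\mathbb E\|\Theta\|_F^2$.

For each column $j$, define
$$z_j=\Theta^T(\bar U^{(j)})^TW_{\cdot j},\qquad \rho_j=\bar v_j-Q_2^{(j)}v_j-S_2^{(j)}z_j.$$
Given $(M,\mathcal F^{(j)})$, the vector $z_j$ is centered and depends only on the observations at light positions of column $j$.

**Lemma 5.** *Let $\phi,\psi$ be fixed continuous functions on $[0,1]$, bounded by $1/\eta$. Then*
$$\sum_j\mathbb E\big\|R_2^T\big(\phi(Q_2^{(j)})\rho_j+\psi(Q_2^{(j)})v_j\big)\big\|^2\le\mathcal N_2(\phi)+[\psi^2]_2+\delta.$$
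*In particular $\mathcal N_2(\phi)\ge-\delta$, and by symmetry $\mathcal N_1(\phi)\ge-\delta$.*

*Proof.* Put $E=\mathbb E\|Q_1^{1/2}\Theta S_2\phi(Q_2)R_2\|_F^2$, and expand the square in powers of $z_j$.

By (6), (7) and $V^TV=I$, the terms without $z_j$ sum to
$$\big[q\phi^2+2q\phi(\psi-q\phi)+(\psi-q\phi)^2\big]_2+o(\kappa)=[qs\phi^2+\psi^2]_2+o(\kappa).$$

For the quadratic terms, condition on $(M,\mathcal F^{(j)})$ and apply (9). The main part $1/d$ of the variance contributes at most $E+o(\kappa)$, by (7). The rest contributes at most $C_\eta\kappa d^{-2}\,\mathbb E\sum_{e\text{ light}}|P_e-M_e|$, which is $o(\kappa)$ by (8).

Let $D=\phi(Q_2)R_2R_2^T\phi(Q_2)S_2$. Since $z_j$ is conditionally centered, the linear terms sum to $-2\sum_j\mathbb E(\bar v_j-v_j)^TD^{(j)}z_j$. The vector $v_j-\bar v_j$ is orthogonal to every $\mathcal F$-measurable vector, and $T$ is $\mathcal F$-measurable. So (10) gives
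$$\mathbb E(\bar v_j-v_j)^TD^{(j)}z_j=\mathbb E(v_j-\bar v_j)^TD^{(j)}\Theta^T(\bar U^{(j)})^T\big(U\Theta v_j+B'_{\cdot j}\big).$$
Sum over $j$ and remove the superscripts, using (7) and the Cauchy–Schwarz inequality. By (6), the part containing $U\Theta v_j$ is
$$\mathbb E\operatorname{tr}(D\Theta^TQ_1\Theta S_2)+o(\kappa)=E+o(\kappa).$$
Since $\|D\|\le\eta^{-3}$, the part containing $B'$ is in absolute value at most
$$2\,\mathbb E\big[\|B'\|_F\|\Theta\|_F\|D\|\big]+o(\kappa)\le C\sqrt\gamma\,\eta^{-4}\kappa+o(\kappa)=\delta.$$
The total is at most $[qs\phi^2+\psi^2]_2+E-2E+\delta$, as claimed. ∎

#### A.2.4 Proof of Lemma 3

By Taylor's theorem, $\mathsf L(\mu_e)\le\operatorname{Var}\mu_e+C(\operatorname{Var}\mu_e)^2$. By (I1), adding the observation at $e$ lowers the expected posterior variance of $M_e$ by at most $C(\operatorname{Var}\mu_e)^2$. Also $(\operatorname{Var}\mu_e)^2\le\mathbb E[(M_e-P_e)^4\mid\mathcal F^e]$.

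By (8), therefore, $\mathcal L_0$ exceeds the expected sum of $\operatorname{Var}(X_e\mid\mathcal F)$ over light positions by at most $\delta$. Comparing with the estimate $X_0+\bar U\Theta\bar V^T$ and using (6), we obtain
$$\mathcal L_0\le\mathbb E\|U\Theta V^T-\bar U\Theta\bar V^T\|_F^2+\delta\le\mathbb E\sum_{l,m}\Theta_{lm}^2(1-q_lq'_m)+\delta.\tag{11}$$
Here $q_l$ and $q'_m$ are the eigenvalues of $Q_1$ and $Q_2$, and $\Theta$ is written in the corresponding eigenbases.

*Small eigenvalues.* Let $\Pi$ be the spectral projection of $Q_2$ onto $[0,\eta^2]$. By (6) and $\mathbb E\|G_2^TV\|_F^2\le k^2/d$,
$$\mathbb E\big\|\sqrt\lambda\,R_2^TS_2-G_2^T\bar V\big\|_F^2=o(\kappa).$$
Multiply on the left by $R_1$ and on the right by $\Pi$. Since $\|\bar V\Pi\|\le\eta$, $\lambda\ge\eta$ and $\mathbb E\|R_1G_2^T\|_F^2\le\kappa$, we get $\mathbb E\|\Theta\Pi\|_F^2\le\delta$. The same argument applies to $Q_1$. Thus the pairs with $\min(q_l,q'_m)\le\eta^2$ contribute at most $\delta$ to (11).

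*A scalar inequality.* For $0<q<1$ put $x=q/s$ and
$$h_1=2,\qquad h_2=x^{-1/2},\qquad g_i=\frac{x(x+\frac12)}{4x+1}\,h_i.$$
Each $h_i$ is nonincreasing in $x$, and each $g_i$ is increasing. This is clear for $g_1$, and the logarithmic derivative of $g_2$ is $\frac1{2x}-\frac2{(2x+1)(4x+1)}>0$. Furthermore, $g_1h_1+g_2h_2=x+\frac12$. With primes denoting values at a second point $q'$, the rearrangement inequality gives
$$1-qq'=ss'(1+x+x')\le ss'\sum_{i=1}^2(g_ih_i'+h_ig_i').\tag{12}$$
The functions $sg_i/\sqrt q$ extend continuously to $[0,1]$, and (12) extends to $q=1$ or $q'=1$. Direct computation shows that
$$\sum_i\frac{(sg_i)^2}q=\frac{(1+q)^2}{4(1+3q)},\qquad \sum_iqs\,h_i^2=s(1+3q).\tag{13}$$
Now multiply $h_2$ by $\min(1,q/\eta^2)$, leaving $g_2$ unchanged. The new $h_2$ is continuous and bounded by $1/\eta$. The second sum in (13) can only decrease, and (12) still holds for $q,q'\ge\eta^2$. Its right side is always nonnegative.

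*Conclusion.* Since $\Theta=R_1R_2^T$,
$$\sum_{l,m}\Theta_{lm}^2\,(sg_i)(q_l)\,(sh_i)(q_m')=\Big\langle\frac{sg_i}{\sqrt q}(Q_1)\,R_1,\ Q_1^{1/2}\Theta S_2\,h_i(Q_2)R_2\Big\rangle.$$
We have $2c\langle A,A'\rangle\le\frac83\|A\|_F^2+\frac49\|A'\|_F^2$, because $c^2=\frac83\cdot\frac49$. So $2c$ times the expectation of the last display is at most
$$\tfrac83\big[(sg_i)^2/q\big]_1+\tfrac49\big([qs\,h_i^2]_2-\mathcal N_2(h_i)\big).$$
Sum over $i$, and add the same bound with rows and columns exchanged. We have $\mathcal N_j(h_1)=4\mathcal N_j(1)$, and Lemma 5 gives $\mathcal N_j(h_2)\ge-\delta$. Hence (11)–(13) imply
$$2c\,\mathcal L_0\le\sum_{j=1}^2\left(\Big[\frac{2(1+q)^2}{3(1+3q)}+\frac49\,s(1+3q)\Big]_j-\frac{16}9\mathcal N_j(1)\right)+\delta.$$
The lemma follows from the identity
$$\frac{2(1+q)^2}{3(1+3q)}+\frac49\,s(1+3q)=\frac{32}{27}-\frac8{27}\cdot\frac{1+6q}{1+3q}\,w^2.\qquad∎$$

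#### A.2.5 Proof of Lemma 4

By symmetry it suffices to treat $\mathcal L_1$. In this proof, sums over $e=(i,j)$ or over $i$ include only kept positions in heavy rows. Let $F_{1,i}$ be the $i$th row of $F_1$, and put $\Phi=\mathbb E\|F_1\|_F^2$. At these positions, (1) reads
$$X_e=(X_0)_e+\langle F_{1,i},R_2^Tv_j\rangle+B_e.\tag{14}$$
We will use $\sqrt{\beta_\alpha}\le\theta\sqrt{t/d}\le C$. We bound the two terms of Lemma 1 by correlating the signal with two different residuals.

*The residual at the truth.* Put
$$\zeta_e=\frac{\omega_e(y_e-f(M_e))}{\sqrt{td\,\nu(M_e)}},\qquad \zeta^j=\sum_i\zeta_{ij}F_{1,i},\qquad \mathcal A=\mathbb E\sum_e\zeta_e\bar X_e.$$
Conditional independence gives $\sum_j\mathbb E\|\zeta^j\|^2\le\Phi$. By (I1),
$$\mathcal A=\frac{\sqrt{t/d}}\theta\,\mathbb E\sum_e\mathsf A(\mu_e)\ge\frac{\sqrt{\beta_\alpha}}{\theta^2}\,\mathbb E\sum_e\mathsf A(\mu_e).\tag{15}$$
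Inequality (5) holds for every link and shows that $\operatorname{Var}\mu_e\le C\mathsf A(\mu_e)$. So (I1) and the Cauchy–Schwarz inequality give $|\mathbb E\sum_e\zeta_e\bar B_e|\le C\sqrt{\gamma\kappa\mathcal A}$.

Given $(M,\mathcal F^{(j)})$, the vector $\zeta^j$ is centered and independent of $z_j$. Therefore $\mathbb E\langle\zeta^j,R_2^T\bar v_j\rangle=\mathbb E\langle\zeta^j,R_2^T\rho_j\rangle$. By (14) and Lemma 5,
$$\mathcal A\le\sqrt{\Phi\,(\mathcal N_2(1)+\delta)}+C\sqrt{\gamma\kappa\mathcal A}.$$
This forces $\mathcal A\le C\kappa$, and hence
$$\mathcal A\le\sqrt{\Phi\,(\mathcal N_2(1)+\delta)}+\delta.\tag{16}$$

*The sequential residual.* In each column, order the kept positions in heavy rows by their times. Define $x_e$ so that $f(x_e)$ is the conditional mean of $y_e$ given $J$, the kept sets, these times, and the bits that precede $e$ in this order. Put
$$\xi_e=\frac{\omega_e(y_e-f(x_e))}{\sqrt{td\,\nu(x_e)}},\qquad \xi^j=\sum_i\xi_{ij}F_{1,i},\qquad \mathcal B=\mathbb E\sum_e\xi_eX_e.$$
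Within a column the $\xi_e$ are martingale differences, so $\sum_j\mathbb E\|\xi^j\|^2\le\Phi$. For the same reason we may subtract $x_e/\theta$ from $X_e$ in $\mathcal B$. This gives
$$\mathcal B=\frac1{\theta\sqrt{td}}\,\mathbb E\sum_e\omega_e\frac{(f(M_e)-f(x_e))(M_e-x_e)}{\sqrt{\nu(x_e)}}\ge\frac{\sqrt{\beta_\alpha}}{\theta^2}\,\mathbb E\sum_e\mathsf B(\mu_e).\tag{17}$$
The inequality holds because, when $\omega_e=1$, the point $x_e$ is a function of $(\mathcal F^e,\tau_e)$, and $\tau_e$ is independent of $(M,\mathcal F^e)$. Averaging over $y_e$ and comparing with the equality in (17), by Cauchy–Schwarz, also gives $|\mathbb E\sum_e\xi_eB_e|\le C\sqrt{\gamma\kappa\mathcal B}$.

Set
$$\chi=\frac w{1+63q},\qquad \phi=\frac32+\chi,\qquad \psi=1-s\phi=\frac{64q\,w}{1+63q}.$$
With these functions evaluated at $Q_2^{(j)}$,
$$\phi\rho_j+\psi v_j=v_j+\phi(\bar v_j-v_j)-\phi S_2^{(j)}z_j.$$
The vector $\xi^j$ is $\mathcal F$-measurable, and it is independent of $z_j$ given $(M,\mathcal F^{(j)})$. Consequently
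$$\mathbb E\langle\xi^j,R_2^Tv_j\rangle=\mathbb E\langle\xi^j,R_2^T(\phi\rho_j+\psi v_j)\rangle.$$
As before, (14) and Lemma 5 yield
$$\mathcal B\le\sqrt{\Phi\,(\mathcal J+\delta)}+\delta,\qquad \mathcal J=\mathcal N_2(\phi)+[\psi^2]_2.\tag{18}$$

Because $\mathcal N_2$ is a quadratic form, Lemma 5 also gives
$$\tfrac{64}{63}\mathcal N_2(\tfrac32)+64\,\mathcal N_2(\chi)-\mathcal N_2(\phi)=\mathcal N_2\Big(\frac{3}{2\sqrt{63}}-\sqrt{63}\,\chi\Big)\ge-\delta.$$
By definition, $\mathcal N_2(\chi)\le[qs\chi^2]_2$. Therefore
$$\mathcal J\le\frac{16}7\,\mathcal N_2(1)+\Big[\frac{64q}{1+63q}\,w^2\Big]_2+\delta.\tag{19}$$

*Conclusion.* Lemma 1, (15) and (17) give $\mathcal L_1\le a\mathcal A+b\mathcal B$. By (16) and (18),
$$2c\,\mathc al{L}_1\le c^2\Phi+\Big(a\sqrt{\mathcal N_2(1)+\delta}+b\sqrt{\mathcal J+\delta}\Big)^2+\delta.$$
If $(a,b)=(\frac43,0)$, the square is at most $\mathcal S_2+\delta$, and we are done.

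If $(a,b)=(\frac35,\frac{12}{25})$, then $\frac76a^2+\frac52b^2=0.996<1$. By Cauchy–Schwarz, the square is at most $\frac67\mathcal N_2(1)+\frac25\mathcal J+\delta$. By (19) this is at most $\mathcal S_2+\delta$, because
$$\frac67+\frac25\cdot\frac{16}7=\frac{62}{35}<\frac{16}9,\qquad \frac25\cdot\frac{64q}{1+63q}\le\frac8{27}\cdot\frac{1+6q}{1+3q}.$$
The last inequality is equivalent to $594q^2-87q+5\ge0$, and this quadratic has negative discriminant. ∎

### A.3 Lower bounds

The symbols of Sections A.1 and A.2 are reassigned here.

#### A.3.1 Proof of Theorem 2

*The prior.* Fix $\eta\in(0,1)$ and set
$$\theta^2=\frac{3\beta(x_0)d}{2p},\qquad k=\big\lfloor(1-\eta)(\alpha\sqrt r-|x_0|)\,d/\theta\big\rfloor.$$
Constants may now depend on $\eta$ and $x_0$. The assumption on $n$ gives $\log d\ll k\ll d$ and $\theta^2k/d^2\asymp\varepsilon^2=o(1/\log d)$.

Let $U,V\in\mathbb R^{d\times k}$ have independent $N(0,1/d)$ entries, and put $M_e=x_0+\theta(UV^T)_e$. Standard Gaussian tail bounds show that, except with probability smaller than every power of $d$, both $\|U\|_F\|V\|_F\le k/(1-\eta)$ and $\theta\|UV^T\|_\infty\le\alpha-|x_0|$. On this event $M\in K$.

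Extend $f$ to $\mathbb R$ with two bounded derivatives and with values in a compact subset of $(0,1)$. The Bayes risk of this prior is then at most $\mathcal R+o(\varepsilon^2)$.

We can only lower that risk by also revealing $\sqrt\lambda\,U+G_1$ and $\sqrt\lambda\,V+G_2$, where the $G_i$ have independent $N(0,1/d)$ entries. By (I3), some $\lambda\le\sqrt{k/d}$ makes the posterior covariance of $(U,V)$ satisfy $\mathbb E\|\Sigma\|_F^2=o(1)$.

Let $\bar U,\bar V,H,A_1,A_2$ be the posterior means of $U,V,UV^T,UU^T,VV^T$. Each entry of $H-\bar U\bar V^T$ is a sum of $k$ entries of $\Sigma$, and no entry of $\Sigma$ is used twice. So
$$\mathbb E\|H-\bar U\bar V^T\|_F^2=o(k).\tag{20}$$
We will show that $\mathbb E\|H\|_F^2\le k/9+o(k)$.

*An identity for the posterior.* Let
$$\Psi_e=\mathbf 1\{e\in\Omega\}\,f'(M_e)\,\frac{y_e-f(M_e)}{\nu(M_e)}.$$
With all observations held fixed, the gradient in $U$ of the joint log-density is $-dU+\theta\Psi V+d\sqrt\lambda\,G_1$. Integration by parts against $A_1U$ gives
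$$\mathbb E\|A_1\|_F^2=\mathbb E\langle U,A_1U\rangle=\frac{k^2}d+\frac\theta d\,\mathbb E\langle\Psi,A_1UV^T\rangle+O(\sqrt\lambda\,k).\tag{21}$$

Let $(U^1,V^1)$ and $(U^2,V^2)$ be independent posterior samples, with associated matrices $M^1,M^2$, and put $\Gamma=U^1(U^1)^TUV^T$. Write $\mathbb E_e$ for expectation when these samples are instead drawn from the posterior that ignores position $e$. Let $\bar f$ be the mean of $f(M_e)$ under that posterior. Averaging over the observation at $e$ and applying (I1),
$$\mathbb E\big[\Psi_e(A_1UV^T)_e\big]=p\,\mathbb E_e\Big[\Gamma_e\,\frac{f'(M_e)\,(f(M^1_e)-f(M^2_e))}{\bar f(1-\bar f)}\Big].$$
Each of $M_e,M_e^1,M_e^2$ has the prior law, so it is within $O(\varepsilon)$ of $x_0$ in every fixed $L^m$ norm. The fraction therefore equals $(M^1_e-M^2_e)/\beta(x_0)$ up to $O(\varepsilon^2)$ in $L^2$.

Consider the joint law of the three pairs of factors and the observations away from $e$. Its density under $\mathbb E$ with respect to $\mathbb E_e$ is
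$$1-p+p\Big(\frac{f_0f_1f_2}{\bar f^2}+\frac{(1-f_0)(1-f_1)(1-f_2)}{(1-\bar f)^2}\Big),$$
where $f_0,f_1,f_2$ are the values of $f$ at $M_e,M^1_e,M^2_e$. This density is bounded away from zero and equals $1+O(\varepsilon)$ in $L^4$. Hence
$$\mathbb E\big[\Psi_e(A_1UV^T)_e\big]=\frac p{\beta(x_0)}\,\mathbb E\big[\Gamma_e(M^1_e-M^2_e)\big]+O\Big(p\,\varepsilon^2\sqrt{\mathbb E\Gamma_e^2}\Big).$$
Since $\mathbb E\|\Gamma\|_F^2=O(k)$, the remainders contribute $O(p\varepsilon^2\theta\sqrt k)=O(\varepsilon k)$ to (21). Since $\|U^TU-I\|\to0$ in every $L^m$,
$$\mathbb E\langle\Gamma,M^1-M^2\rangle=\theta\big(\mathbb E\|H\|_F^2-\mathbb E\langle A_1H,H\rangle+o(k)\big).$$
Thus (21) becomes
$$\mathbb E\|A_1\|_F^2+\tfrac32\,\mathbb E\langle A_1H,H\rangle=\tfrac32\,\mathbb E\|H\|_F^2+o(k).\tag{22}$$
The same holds with $(A_2,H^T)$ in place of $(A_1,H)$.

*Conclusion.* Let $\sigma_l,u_l,v_l$ be the singular values and vectors of $H$, in decreasing order. Cauchy–Schwarz under the posterior gives $(u_l^TA_1u_l)(v_l^TA_2v_l)\ge\sigma_l^2$. Averaging the two forms of (22), we get
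$$\mathbb E\sum_l\sigma_l^2+\tfrac32\,\mathbb E\sum_l\sigma_l^3\le\tfrac32\,\mathbb E\sum_l\sigma_l^2+o(k).$$
Put $S=k^{-1}\mathbb E\sum_{l\le k}\sigma_l^2\le1+o(1)$. By (20), $\mathbb E\|H\|_F^2=kS+o(k)$. Jensen's inequality now gives $S^{3/2}\le S/3+o(1)$, so $S\le\frac19+o(1)$.

The Bayes risk is therefore at least
$$\frac{\theta^2}{d^2}\big(k-\mathbb E\|H\|_F^2\big)\ge\Big(\frac89\sqrt{\frac32}-o(1)\Big)(1-\eta)(\alpha\sqrt r-|x_0|)\sqrt{\frac{\beta(x_0)d}n}.$$
Since $\frac89\sqrt{3/2}=c$, letting $\eta\to0$ proves the first claim. The second follows by letting $x_0$ approach a maximizer of $\beta$. ∎

#### A.3.2 Proof of Theorem 3

For this link $\beta\equiv1$, so $\varepsilon^2=\alpha\sqrt{r/d}$. Choose $m=\lfloor\sqrt{rd}\rfloor$ rows uniformly at random, fill them with independent symmetric $\pm\alpha$ entries, and set the other rows to zero. Then $\|M\|_*\le\sqrt m\,\|M\|_F=m\alpha\sqrt d$, so $M\in K$.

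Whichever rows are chosen, the observed bits are independent fair coins. Each row therefore has posterior probability $m/d$ of having been chosen, and each entry has posterior mean at most $\alpha m/d$ in absolute value. It follows that
$$\mathcal R\ge\alpha^2\Big(\frac md-\frac{m^2}{d^2}\Big)=(\alpha-o(1))\,\varepsilon^2.\qquad∎$$
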